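# Tail Bounds for Model Predictive Deferrable Load Control without Valley Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gan, Low and Wierman gave a Bernstein inequality for the load variance of model predictive deferrable load control. They assumed bounded prediction errors and that a perfectly flat ("valley-filling") plan exists at every step, and they left the removal of the second assumption open. We keep the first assumption and drop the second. Their inequality then becomes false, and the load variance need not concentrate about its mean at all. We prove a Bernstein-type upper tail bound for arbitrary rate limits, deadlines and tie-breaking, in which the mean is replaced by a sum of conditional means. We also prove concentration about the mean itself for two classes of loads. Finally, under valley filling and for summable error filters, we gain a factor of order $\ln T$ in the original exponent, where $T$ is the horizon. For symmetric two-valued arrival errors we find the exact exponent.

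## I. Introduction

Wind and solar power make the net demand on a grid harder to predict. Electric vehicles and similar devices can offset this, because they need a fixed amount of energy by a deadline and are indifferent to when it is delivered. A utility that controls such loads directly can use them to flatten demand. To plan its reserves, it also needs to know how often the resulting profile will be much rougher than average.

### A. Model predictive control and its analysis

We study the controller of Gan et al. [2], which re-optimizes the rest of the horizon whenever forecasts change. They computed its expected load variance, and Chen et al. [1] bounded the upper tail. Both results assume that a flat plan is always feasible. The aggregate load is then a linear function of the errors, and rate limits and deadlines play no role. On the basis of simulations, [1] suggests that tight concentration survives without this assumption.

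Later work gives tail bounds for other predictive algorithms under the same type of error model. Chen et al. [3] treat averaging fixed horizon control in an unconstrained tracking problem, and Li and Li [4] treat a gradient method for optimization with switching costs. Tang and Zhang [5] allow deadlines to bind in predictive charging, but bound only expected cost. We know of no tail bound for the controller of [2] without valley filling.

### B. Contributions of this paper

All results assume bounded errors that are independent across time.

1. Without valley filling, the inequality of [1] fails even for loads with a common deadline (Proposition 1). With general constraints, the load variance can stay a constant distance from its mean, whatever the tie-breaking rule (Proposition 2).
2. Theorem 1 gives a tail bound for arbitrary constraints and tie-breaking. Its center is a sum of conditional means, which is random in general. Its constants do not grow with $T$ if the error filter decays fast enough and randomly arriving loads have bounded stays.
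3. Theorem 2 gives concentration about the mean in two settings. One is loads due in order of arrival, without binding rate limits. There the deviations are $O(T^{-1/2})$ for short error memory, bounded peaks, and either bounded stays or a common deadline, and this order is optimal. The other setting allows arbitrary rate limits, but needs bounded loads and stays, finite error memory and occasional gaps in the arrivals.
4. Under valley filling, Theorem 3 gains a factor of order $\ln T$ in the exponent of [1] for summable filters. It is asymptotically exact for symmetric two-valued arrival errors.

Our tools are the transport inequalities of Marton [6] and Talagrand [7], and a network flow argument in the style of Granot and Veinott [9]. Tracking the optimal value of the plan is standard in model predictive control. The main new step is to bound the sensitivity of that value by the realized cost and the revisions of the plan, without knowing which constraints are active.

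## II. Model

We use the model of [1], [2]. In slots $t=1,\dots,T$ the aggregate load is $d(t)=b(t)+\sum_n p_n(t)$, where $b$ is the baseload. Deferrable load $n$ must satisfy
$$0\le \underline p_n(t)\le p_n(t)\le \overline p_n(t),\qquad \sum_t p_n(t)=P_n .$$
These bounds encode both rate limits and deadlines. The cost is the load variance
$$V=\frac1T\sum_{t=1}^T\big(d(t)-\bar d\big)^2,\qquad \bar d=\frac1T\sum_{t=1}^T d(t).$$

The baseload forecast at time $t$ is $b_t=\bar b+\sum_{i\le t}e(i)f_i$, and $b=b_T$. Here $f_i(\tau)=f(\tau-i)$ for a filter $f$ that vanishes at negative lags. The errors $e(i)$ have mean $0$ and variance $\sigma^2$. Put $F(k)=\sum_{j\le k}f(j)$.

At time $t$ a batch $I_t$ of loads is revealed, together with their constraints. Its total energy $a(t)$ has mean $\lambda$ and variance $s^2$. We also allow a deterministic batch $I_0$ that is known in advance. All the $e(t)$ and $I_t$ are independent, and $\mathcal F_t$ denotes the history up to time $t$. Throughout,
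$$|a(t)-\lambda|\le\epsilon_1,\qquad |e(t)|\le\epsilon_2 .$$
We write $n_t=T-t+1$ and $H_T=\sum_{j\le T}1/j$. Sums over a lag $k$ run over $0\le k<T$, and unmarked norms are Euclidean.

## III. Model predictive deferrable load control

At time $t$ the controller solves
$$\textbf{ODLC-}t:\qquad \min\ \sum_{\tau\ge t}\Big(b_t(\tau)+\sum_n p_n(\tau)+q(\tau)\Big)^2$$
over the remaining schedules of the revealed loads and a pseudo-load $q\ge0$, which stands in for future arrivals. The pseudo-load has deterministic bounds, $q(t)=0$, and total $\lambda(T-t)$. We assume the constraints are feasible. The controller implements slot $t$ and moves on.

The *plan* $d_t\in\mathbb R^T$ consists of the realized aggregate loads before $t$ and the optimal ones from $t$ on. Thus $d_T=d$. The plan is unique by strict convexity, but its division among the loads need not be. Unless stated otherwise, ties may be broken by any measurable function of the history.

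**Definition 1.** *Valley filling* holds if, for every outcome and every $t$, the plan $d_t$ is constant on $\{t,\dots,T\}$.

Under valley filling, conservation of energy gives
$$d(t)=d(t-1)+\xi_t/n_t,\qquad \xi_t=a(t)-\lambda+F(T-t)e(t),\tag{1}$$
with $d(0):=\mathbb E\bar d$.

## IV. Performance analysis

### A. Concentration under valley filling (previous work)

The main theorem of [1] states that, under valley filling,
$$\mathbb P(V-\mathbb EV>u)\le\exp\left(-\frac{u^2}{16\epsilon^2\lambda_1(2\mathbb EV+u)}\right),\tag{2}$$
where $\epsilon=\max(\epsilon_1,\epsilon_2)$ and
$$\lambda_1=\max\Big(\frac{\ln T}{T},\ \frac1{T^2}\sum_k F(k)^2\,\frac{T-k+1}{k+1}\Big).$$
The proof there splits $V$ into an arrival part and a baseload part, which omits a cross term of mean zero. We use neither that splitting nor (2).

### B. Failure of concentration without valley filling

Two examples limit what an extension of (2) can say. All proofs are in the Appendix.

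**Proposition 1.** *Let $b\equiv0$ and $f\equiv0$, and let $a(t)$ be $0$ or $2$ with equal probability. Let every load have deadline $T$, with no binding upper limit on the loads or the pseudo-load. Then $\mathbb EV=O(T^{-1/2})$, and for every $u>0$,*
$$\liminf_{T\to\infty}\ \mathbb P\big(V\ge\mathbb EV+u/\sqrt T\big)\ \ge\ \mathbb P\big(N(0,1)\ge u+3\big).$$

For deviations of this size, (2) would give $\exp(-\Omega(\sqrt T/\ln T))$.

**Proposition 2.** *For $T=3J+2$ there are instances with white baseload errors, deterministic arrivals and uniformly bounded aggregate load, in which every ODLC-$t$ has a unique solution and $|V-\mathbb EV|\to5/18$ in probability as $J\to\infty$.*

In this example one long-lived load stores the first forecast error, and that error influences the schedule of every later flexible load.

## V. Distributional analysis

### A. Concentration bounds for arbitrary constraints

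By Proposition 2, a general theorem needs a center other than $\mathbb EV$. Let $m=\mathbb E\bar d$, which does not depend on the control, and define
$$U_t=\frac1T\|d_t-m\mathbf 1\|^2,\qquad \Lambda=\mathbb EU_1+\sum_{t=2}^T\big(\mathbb E[U_t\mid\mathcal F_{t-1}]-U_{t-1}\big).$$
Each term of $\Lambda$ is a one-step expectation, known before the slot begins. Since $U_T=V+(\bar d-m)^2$, we have $\mathbb E\Lambda=\mathbb EV+\operatorname{var}\bar d$. The last term is $O(1/T)$ when $F$ is bounded. Under valley filling, (1) shows that $\Lambda$ is constant.

The total revision of the plan is
$$R=\frac1T\sum_{t=2}^T\|d_t-d_{t-1}\|^2 .$$

To measure uncertainty in the arrivals, choose numbers $r_k$ with the following property. For any $t$ and any two possible values $I,I'$ of $I_t$, every aggregate schedule $x'$ of $I'$ is matched by an aggregate schedule $x$ of $I$ with $|x(t+k)-x'(t+k)|\le r_k$ for all $k$. One can always take $r_k$ to be the largest total rate of a batch $k$ slots after it is revealed. For deterministic batches, $r_k=0$ works. Put
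$$w_k=2\epsilon_2|f(k)|+r_k,\qquad \alpha=\sum_k w_k,\qquad \beta=\sum_k\sqrt k\,w_k .$$

**Theorem 1.** *The following hold for arbitrary rate limits, deadlines and tie-breaking.*

*(a) For all $\mu,\rho\ge0$ and $u>0$,*
$$\mathbb P\big(V\ge\mu+u,\ \Lambda\le\mu,\ R\le\rho\big)\le\exp\left(-\frac{Tu^2}{8\big(\alpha\sqrt{\mu+u}+\beta\sqrt\rho\,\big)^2}\right).$$

*(b) If every entry of every plan is within $D$ of $m$, then*
$$\mathbb P\big(|V+(\bar d-m)^2-\Lambda|\ge u\big)\le2\exp\Big(-\frac{Tu^2}{2\alpha^2D^2}\Big).$$

The joint-event form of (a) is modeled on Freedman's inequality [10]. When only the baseload is uncertain, $R$ can be eliminated and the bound takes the shape of (2).

**Corollary 1.** *Suppose all loads are known in advance, with arbitrary constraints. Let $V_0$ be the optimal load variance for the baseload $\bar b$. Then $V_0\le\Lambda\le V_0+\sigma^2\|f\|^2$, and for all $\mu\ge0$ and $u>0$,*
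$$\mathbb P\big(V\ge\mu+u,\ \Lambda\le\mu\big)\le2\exp\left(-\frac{Tu^2}{8(\alpha+\sqrt2\beta)^2(\mu+u)}\right).$$

Taking $\mu=V_0+\sigma^2\|f\|^2$ gives an unconditional percentile bound that can be computed before the day begins.

### B. Concentration about the mean and bounds on the variance

We next give two settings in which the mean is a valid center.

**Definition 2.** The loads are *first-in first-out* (FIFO) if:

- all loads of $I_t$ have a deterministic deadline $T_t\ge t$, with $T_0\le T_1\le\dots\le T_T=T$;
- between arrival and deadline, the only rate constraint is $p_n\ge0$;
- the controller serves loads in order of arrival.

For FIFO loads put $W=\max_t(T_t-t)$, except that $W=0$ if all deadlines equal $T$. Let $M=\max_t|d(t)-\bar d|$ be the realized peak deviation.

**Theorem 2.** *(a) For FIFO loads, let $L=2\epsilon_1(1+4W)+2\epsilon_2\sum_k(2k+3)|f(k)|$. For every $\bar b$, all pseudo-load bounds and all $u,D>0$,*
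$$\mathbb P(V\ge\mathbb EV+u,\ M\le D)\le\exp\Big(-\frac{Tu^2}{8L^2D^2}\Big),\qquad \operatorname{var}V\le\frac{4L^2\,\mathbb EM^2}{T}.$$

*(b) Allow arbitrary rate limits, and suppose that:*

- *every load of $I_t$ is due before slot $t+K$, and $f(k)=0$ for $k\ge K$;*
- *any $K$ consecutive batches after $I_0$ are all empty with probability at least $\pi>0$;*
- *ties are broken using only the data of the current ODLC-$t$;*
- *all $d(t)$ lie in a fixed interval of length $D$.*

*Then*
$$\mathbb P(|V-\mathbb EV|\ge u)\le2\exp\Big(-\frac{Tu^2}{2D^4(1+K/\pi)^2}\Big).$$

The instance of Proposition 1 is FIFO with $L=2$, and Appendix A shows that $\mathbb EM^2=O(1)$ there. Hence the order $T^{-1/2}$ in (a) cannot be improved. Part (b) follows from a routine regeneration argument, and $1/\pi$ may be exponential in $K$.

### C. The valley-filling case revisited

The method of Theorem 1 also sharpens (2) under its own hypotheses. Call a centered variable $X$ *strictly sub-Gaussian* if $\mathbb E\exp(\theta X)\le\exp(\theta^2\,\mathbb EX^2/2)$ for all real $\theta$. Uniform and symmetric two-valued variables are examples.

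**Theorem 3.** *Assume valley filling. Let $\kappa_t=4\big(\epsilon_1^2+\epsilon_2^2F(T-t)^2\big)$ and $\kappa=\max_t(t/T)^2\kappa_t$.*

*(a) For all $u>0$,*
$$\mathbb P(V\ge\mathbb EV+u)\le\exp\Big(-\frac{Tu^2}{8\kappa(\mathbb EV+u)}\Big).$$

*(b) If all $a(t)-\lambda$ and $e(t)$ are strictly sub-Gaussian, the same holds with $\kappa_t=s^2+\sigma^2F(T-t)^2$.*

*(c) If $e\equiv0$ and $a(t)=\lambda\pm s$ with equal probability, where $s>0$, then for each $x>1$,*
$$\mathbb P(V\ge x\,\mathbb EV)=T^{-(x-1)^2/(8x)+o(1)}\qquad(T\to\infty).$$

For summable $f$ we have $\kappa=O(\epsilon^2)$, whereas $\lambda_1\ge\ln T/T$. This is the gain of order $\ln T$. In the setting of (c), the bound (2) does not tend to zero as $T$ grows, while Theorem 3 gives polynomial decay with the correct power. That setting is not vacuous: adding an initial load of energy $TH_T$ to the instance of Proposition 1 makes valley filling hold.

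For fixed error laws, the logarithm could also be removed, with unspecified constants, by combining the Hanson–Wright inequality [11] with Hardy's inequality. That route does not give the exponent in (c), and it relies on the linear relation (1).

## VI. Conclusion

Valley filling cannot simply be deleted from the theorem of [1]. With bounded errors, the tail of the load variance is still controlled relative to $\Lambda$ for all constraints, and relative to the mean for the two classes in Theorem 2. We do not know whether bounded stays, bounded loads and finite error memory suffice for concentration about the mean when the arrivals have no gaps.

## Appendix

We use two textbook inequalities [12].

- *Azuma–Hoeffding.* If each of $T$ martingale differences lies, given the past, in an interval of length $c$, their sum has absolute value at least $u$ with probability at most $2\exp(-2u^2/(Tc^2))$.
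- *Efron–Stein.* If $Z$ is a function of independent inputs and $Z_i'$ is obtained by resampling input $i$, then $\operatorname{var}Z\le\sum_i\mathbb E\big((Z-Z_i')^+\big)^2$.

### A. Proof of Proposition 1

Let $\xi_t=a(t)-1$, with partial sums $S_t$ and $S_0=0$. Let $c_t$ be the unserved energy after slot $t$. Put $y_t=c_{t-1}+\xi_t$ and $\ell_t=y_t^+/n_t$, with $c_0=\ell_0=0$.

At time $t$ the revealed loads hold energy $1+y_t$, and the pseudo-load holds $n_t-1$. If $y_t\ge0$, the flat plan at level $1+\ell_t$ is feasible. Otherwise the controller serves all revealed energy at once and plans level $1$ afterwards. Hence
$$d(t)=1+\ell_t-y_t^-,\qquad c_t=(n_t-1)\ell_t,\qquad \ell_t=(\ell_{t-1}+\xi_t/n_t)^+ .$$
The last recursion gives $\mathbb E\ell_t^2\le\sum_{j\ge n_t}j^{-2}\le2/n_t$. Since $\sum_t(d(t)-1)=S_T$, we get $\sum_t\mathbb Ey_t^-=\sum_t\mathbb E\ell_t\le2\sqrt{2T}$. As $y_t^-\le1$,
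$$T\,\mathbb EV\le\sum_t\mathbb E(\ell_t^2+y_t^-)\le2H_T+2\sqrt{2T}.$$

For the lower bound, $c_t\le(c_{t-1}+\xi_t)^+$ implies $c_t\le S_t-\min_{i\le t}S_i$. Whenever the walk reaches a new strict minimum at time $t$, we therefore have $c_{t-1}=0$ and $d(t)=0$. There are at least $-S_T$ such times, so
$$TV=\sum_t(d(t)-1)^2-S_T^2/T\ \ge\ -S_T-S_T^2/T .$$
The central limit theorem and $2\sqrt2<3$ give the claim.

Finally, $|d(t)-1|\le\max(1,\ell_t)$ and $\ell_t\le2\max_i|\sum_{j\le i}\xi_j/n_j|$. Doob's $L^2$ inequality then gives $\mathbb EM^2=O(1)$. ∎

### B. Proof of Proposition 2

Divide slots $2,\dots,T-1$ into $J$ consecutive triples. Let $f(0)=1$ and $f(k)=0$ otherwise, and let $e(t)=\pm\frac12$ with equal probability. Set $\bar b(1)=\bar b(T)=-7$ and $\bar b=(-2,-9,-12)$ on each triple. Adding a constant would make the baseload positive without changing the schedule or $V$.

Each batch $I_t$ with $t\ge1$ is one load of energy $6$, and the pseudo-load is fixed at $6$ in every future slot.

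- The load revealed in the first slot of a triple can be split freely between the first two slots.
- The load revealed in the second slot must run in the third.
- Every other such load must run in the slot where it is revealed.

The batch $I_0$ is one load $A$ of energy $2J+2$. Its rate lies in $[0,4]$ in slots $1$ and $T$, lies in $[0,2]$ in the second slot of each triple, and is zero elsewhere. The flexible loads and the slots available to them form a forest. The unique plan therefore determines a unique schedule.

Put $x=e(1)/2=\pm\frac14$. At time $1$, load $A$ is planned at rate $2$ in every second slot, where the aggregate load is then $-1$. Its other two units bring slots $1$ and $T$ to the common level $x>-1$, so this plan is optimal.

We show by induction that at the start of each triple, $A$ holds $1+x$ units plus $2$ for each remaining triple. Consider a triple $(t,t+1,t+2)$. At time $t$, suppose the new load takes $y$ in slot $t$, while $A$ plans $p$ in slot $t+1$ and $2$ in all later second slots. The planned loads in slots $t$, $t+1$ and $T$ are
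$$-2+e(t)+y,\qquad 3-y+p,\qquad x+2-p .$$
They all equal $\ell=1+(x+e(t))/3$ when $y=\ell+2-e(t)\in(2,4)$ and $p=x+2-\ell\in[\frac12,\frac32]$. These rates are interior, as is the rate $1+\ell$ of $A$ in slot $T$. In later second slots $A$ is at its upper limit and the load is $-1<\ell$. So this plan is optimal.

At time $t+1$ the pseudo-load leaves the current slot and nothing replaces it. Even with $p=2$, the load there is $-1-y+e(t+1)<x$. Hence $A$ takes exactly $2$, which completes the induction.

The realized loads on the triple are
$$1+\tfrac x3+\tfrac13e(t),\qquad -4-\tfrac x3+\tfrac23e(t)+e(t+1),\qquad e(t+2).$$
Given $x$, the triples are independent and identically distributed. Each has expected sum $-3$, and expected sum of squares equal to a constant plus $10x/3$. By the law of large numbers, $V\to v+10x/9=v\pm5/18$ in probability, for a constant $v$. Since $V$ is bounded, $\mathbb EV\to v$. ∎

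### C. Proof of Theorem 1

The following lemma is the known dual form of the inequalities in [6], [7]; see [8]. We include the short derivation.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent. For each $i$, let $\operatorname{dist}_i(x,x')=\mathbf 1\{x\ne x'\}$ or, if $X_i$ is Gaussian with standard deviation $\sigma_i$, let $\operatorname{dist}_i(x,x')=|x-x'|/\sigma_i$. Suppose $Z$ is integrable and*
$$Z(x)-Z(x')\le\sum_ic_i(x)\operatorname{dist}_i(x_i,x_i')\quad\text{for all }x,x'.$$
*Then $\mathbb E\exp\big(Z-\mathbb EZ-\frac12\sum_ic_i^2\big)\le1$.*

*Proof.* Let $\nu$ have finite relative entropy $\mathrm{KL}(\nu)$ with respect to the law of $X$. Draw $Y\sim\nu$ one coordinate at a time. Given the earlier coordinates, let $\varphi_i$ be the density of $Y_i$ with respect to the law of $X_i$, and let $K_i$ be the corresponding relative entropy. Couple $X_i$ to $Y_i$ using fresh randomness, so that $X$ keeps its product law.

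For the discrete distance, the maximal coupling gives $\mathbb E[\operatorname{dist}_i\mid Y]=(1-1/\varphi_i(Y_i))^+$. The square of this quantity has conditional mean at most $2K_i$, because $(\varphi-1)^2/(2\varphi)\le\varphi\ln\varphi-\varphi+1$ for $\varphi\ge1$. In the Gaussian case, Talagrand's inequality [7] says that the monotone coupling gives $\operatorname{dist}_i^2$ conditional mean at most $2K_i$.

By $cy\le(c^2+y^2)/2$ and the chain rule for relative entropy,
$$\mathbb E_\nu Z-\mathbb EZ\le\tfrac12\mathbb E_\nu\sum_ic_i^2+\mathrm{KL}(\nu).$$
Take $\nu$ with density proportional to $\exp(Z-\frac12\sum c_i^2)$ on $\{|Z|+\sum c_i^2\le N\}$, and let $N\to\infty$. ∎

*Step 1: sensitivity of one optimization.* Put $z_t=d_t-m\mathbf1$, $Y_t=\|z_t\|^2=TU_t$, and
$$g_t=\sum_{k\le T-t}w_k|z_t(t+k)| .$$
Fix the history before $t$. For the outcome $\omega=(e,I)$ at time $t$, $Y_t$ is the minimum of $\|y+ef_t+x\|^2$. Here $x$ ranges over the aggregate schedules of $I$, and $y$ ranges over a convex set that does not depend on $\omega$. That set accounts for the past loads, $b_{t-1}$, the earlier batches, the pseudo-load and the shift by $m$.

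Let $z=y+ef_t+x$ and $z'=y'+e'f_t+x'$ be optimal for $\omega$ and $\omega'$. Let $\tilde x$ be a schedule of $I$ that matches $x'$ as in the definition of $r_k$. Optimality of $z$ gives $\langle z,y'-y\rangle\ge0$ and $\langle z,\tilde x-x\rangle\ge0$. Therefore
$$Y_t(\omega)-Y_t(\omega')\le2\langle z,z-z'\rangle\le2(e-e')\langle z,f_t\rangle+2\langle z,\tilde x-x'\rangle\le2g_t(\omega).\tag{3}$$

The differences $U_t-\mathbb E[U_t\mid\mathcal F_{t-1}]$ sum to $U_T-\Lambda$. Under the hypothesis of (b), (3) confines each of them to an interval of length $2\alpha D/T$. Azuma–Hoeffding proves (b).

For (a), let $\theta>0$ and apply Lemma 1 conditionally, with $n=1$, $Z=\theta Y_t$ and $c_1=2\theta g_t$. Iterating over $t$ gives
$$\mathbb E\exp\Big(\theta T(U_T-\Lambda)-2\theta^2\sum_tg_t^2\Big)\le1.\tag{4}$$

*Step 2: the total sensitivity.* Coordinate $t+k$ of the plan is frozen from time $t+k$ on. Hence
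$$z_t(t+k)=z_T(t+k)-\sum_{i=t+1}^{t+k}(d_i-d_{i-1})(t+k).$$
Fix $k$. By Cauchy–Schwarz, the squares of the sums on the right add up over $t$ to at most $kTR$. The triangle inequality in $\ell^2$ now gives
$$\Big(\sum_tg_t^2\Big)^{1/2}\le\sum_kw_k\big(\|z_T\|+\sqrt{kTR}\big)=\sqrt T\big(\alpha\sqrt{U_T}+\beta\sqrt R\big).$$

*Step 3: the tail.* On the event in (a) we have $U_T\ge V\ge\mu+u$, and the exponent in (4) is at least $T\psi(U_T)$, where
$$\psi(v)=\theta(v-\mu)-2\theta^2(\alpha\sqrt v+\beta\sqrt\rho)^2 .$$
Put $\Gamma=\alpha\sqrt{\mu+u}+\beta\sqrt\rho$ and $\theta=u/(4\Gamma^2)$. For $v\ge\mu+u$,
$$\psi'(v)\ge\theta\Big(1-\frac{2\theta\alpha\Gamma}{\sqrt{\mu+u}}\Big)\ge\theta\Big(1-\frac{u}{2(\mu+u)}\Big)>0 .$$
The exponent is therefore at least $T\psi(\mu+u)=Tu^2/(8\Gamma^2)$. Markov's inequality proves (a). ∎

### D. Proof of Corollary 1

Let $d_0$ be the optimal profile for $\bar b$, so that $Y_0=TV_0$. Let $\mathcal K$ be the convex set of profiles, shifted by $m$, that are still achievable after slot $t-1$ under the forecast $b_{t-1}$. Its point of least norm is $z_{t-1}$. With $v=e(t)f_t$, the point of least norm in $\mathcal K+v$ is $z_t$.

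Write $\Delta=z_t-z_{t-1}$. The two optimality conditions give
$$\langle z_{t-1},\Delta-v\rangle\ \ge\ 0\ \ge\ \langle z_t,\Delta-v\rangle .$$
Subtracting them shows that $\|\Delta\|\le\|v\|\le\alpha/2$. The first condition and the feasibility of $z_{t-1}+v$ give
$$\|\Delta\|^2\le Y_t-Y_{t-1}-2\langle z_{t-1},v\rangle\le\|v\|^2 .$$
Taking conditional expectations and summing proves the bounds on $\Lambda$. It also shows that the conditional means of the terms $\|\Delta\|^2$ sum to at most $T\Lambda$.

Apply $\exp(x)\le1+\frac74x$, valid on $[0,1]$, to $x=4\|\Delta\|^2/\alpha^2$ at each step. This gives
$$\mathbb E\exp\big(4T\alpha^{-2}(R-\tfrac74\Lambda)\big)\le1,$$
and so
$$\mathbb P\big(R>2(\mu+u),\ \Lambda\le\mu\big)\le\exp\big(-T(\mu+u)/\alpha^2\big).$$
This is at most the bound of Theorem 1(a) with $\rho=2(\mu+u)$. Adding the two bounds completes the proof. ∎

### E. Proof of Theorem 2

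The next lemma is a variant of the ripple theorem of [9].

**Lemma 2.** *Consider a minimum-cost flow problem with interval bounds on the arcs and a sink $o$ that absorbs the net supply. The arcs at $o$ point into it, carry flows $d(\tau)$ and cost $d(\tau)^2$. All other arcs cost nothing. Change the supply at a node $v\ne o$ by $y$, and the other non-sink supplies by a total absolute amount at most $\eta$. If both problems are feasible, each optimal $d(\tau)$ changes by $\gamma y+\eta'$ for some $\gamma\in[0,1]$ and $|\eta'|\le\eta$.*

*Proof.* Decompose the difference of two optimal flows into simple paths and cycles that agree with its sign on every arc. The paths run from nodes whose supply rose to nodes whose supply fell.

No cycle passes through $o$. Such a cycle would use two arcs with $d'(\tau)>d(\tau)$ and $d'(\tau')<d(\tau')$. A small multiple of the cycle can be added to the first flow, or subtracted from the second, without losing feasibility. Optimality then gives $d(\tau)\ge d(\tau')$ and $d'(\tau')\ge d'(\tau)$, a contradiction.

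The paths joining $v$ and $o$ have total weight at most $|y|$, and they change $d(\tau)$ only in the direction of $y$. Every other path has an endpoint outside $\{v,o\}$, so these paths have total weight at most $\eta$. ∎

*Part (a).* Let $p(\tau)=\sum_np_n(\tau)$ and $S(\tau)=\sum_{j\le\tau}p(j)$. Let $G_t(\tau)$ be the energy revealed by time $t$ and due by slot $\tau$. Service in order of arrival is also earliest-deadline-first service. As in [5], the constraints on $p$ in ODLC-$t$ are therefore
$$p\ge0,\qquad S(\tau)\ge G_t(\tau)\quad(t\le\tau<T),\qquad S(T)=G_t(T).$$

This is a flow problem as in Lemma 2, with the following nodes and arcs.

- Chain nodes $v_t,\dots,v_T$ are joined by arcs $v_{\tau+1}\to v_\tau$ that carry $S(\tau)-G_t(\tau)\ge0$. The supply is $G_t(t)-S(t-1)$ at $v_t$, and $G_t(\tau)-G_t(\tau-1)$ at $v_\tau$ for $\tau>t$.
- A pseudo-load node has supply $\lambda(T-t)$.
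- Slot node $\tau$ has supply $b_t(\tau)$. It receives $p(\tau)$ from $v_\tau$ and $q(\tau)$ from the pseudo-load node, and sends $d_t(\tau)$ to $o$.

If all deadlines equal $T$, replace the chain by one node whose supply is the unserved energy.

Compare two runs whose inputs differ only at time $i$, by $\delta_a$ in $a(i)$ and $\delta_e$ in $e(i)$. Put $y_t=\delta_a-(S'(t)-S(t))$, so that $y_{i-1}=\delta_a$. At time $t\ge i$ the slot supplies differ by $\delta_ef(\tau-i)$.

If $t\ge T_i$, or if all deadlines equal $T$, the only other difference in supply is $y_{t-1}$, at $v_t$ or at the node replacing the chain. Otherwise the differences are $y_{t-1}-\delta_a$ at $v_t$ and $\delta_a$ at $v_{T_i}$. This second case occurs at most $W$ times. By Lemma 2,
$$d'(t)-d(t)=\gamma_ty_{t-1}+\eta_t,\qquad \gamma_t\in[0,1],$$
where
$$\sum_t|\eta_t|\le2W|\delta_a|+|\delta_e|\sum_k(k+1)|f(k)| .$$
Since $d=b+p$, it follows that $y_t=(1-\gamma_t)y_{t-1}-\eta_t+\delta_ef(t-i)$. Taking absolute values and telescoping gives
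$$\sum_t\gamma_t|y_{t-1}|\le|\delta_a|+\sum_t|\eta_t|+|\delta_e|\,\|f\|_1 .$$
As $|\delta_a|\le2\epsilon_1$ and $|\delta_e|\le2\epsilon_2$, we conclude that $\|d'-d\|_1\le L$.

Now let $\omega,\omega'$ be any two input sequences, with $\omega_i=(e(i),I_i)$. Convexity of $V$ in $d$ and the triangle inequality give
$$V(\omega)-V(\omega')\le\frac2T\langle d-\bar d\mathbf1,\,d-d'\rangle\le\frac{2LM(\omega)}T\sum_i\mathbf1\{\omega_i\ne\omega_i'\}.\tag{5}$$
Lemma 1 yields $\mathbb E\exp\big(\theta(V-\mathbb EV)-2\theta^2L^2M^2/T\big)\le1$ for $\theta>0$. The choice $\theta=Tu/(4L^2D^2)$ proves the tail bound. The variance bound follows from (5) and Efron–Stein.

*Part (b).* Again compare two runs that differ only at time $i$. Divide the later slots into blocks of length $K$. After the first block with no arrivals, neither run has a load present, and their forecasts for the remaining slots agree. The runs coincide from then on.

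Averaged over the inputs after time $i$, the number $N$ of slots in which they differ is therefore at most $1+K/\pi$. The first inequality in (5) gives $|V-V'|\le2D^2N/T$. So each increment of $\mathbb E[V\mid\mathcal F_i]$ lies, given the past, in an interval of length $2D^2(1+K/\pi)/T$. Azuma–Hoeffding completes the proof. ∎

### F. Proof of Theorem 3

*Part (a).* The plan is $d_t=(d(1),\dots,d(t),d(t),\dots,d(t))$. Let $m_t$ be its average, and put $X_t=\|d_t-m_t\mathbf1\|^2$ and $h_t=d(t)-m_t$. Then $X_0=h_0=0$ and $X_T=TV$. By (1),
$$X_t-X_{t-1}=2h_{t-1}\xi_t+(1/n_t-1/T)\,\xi_t^2 .$$
The conditional means of these increments are deterministic, so they sum to $T\,\mathbb EV$.

Given the past, $X_t$ is convex in $\xi_t$ with derivative $2h_t$. Thus $X_t(\xi)-X_t(\xi')\le2h_t(\xi)(\xi-\xi')$. Apply Lemma 1 conditionally to $\theta X_t$, as a function of the two inputs $a(t)$ and $e(t)$, with $c_1=4\theta\epsilon_1|h_t|$ and $c_2=4\theta\epsilon_2|F(T-t)h_t|$. Iterating over $t$ gives
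$$\mathbb E\exp\Big(\theta T(V-\mathbb EV)-2\theta^2\sum_t\kappa_th_t^2\Big)\le1 .$$

Let $A_{t-1}$ be the average of $d(1),\dots,d(t-1)$. Then $h_1=0$ and $h_t=\frac{t-1}T(d(t)-A_{t-1})$. Welford's recursion for a sample variance states that
$$TV=\sum_{t\ge2}\frac{t-1}t\big(d(t)-A_{t-1}\big)^2 .$$
Comparing term by term gives $\sum_t\kappa_th_t^2\le\kappa TV$. Hence
$$\mathbb E\exp\big((\theta-2\kappa\theta^2)TV\big)\le\exp(\theta T\,\mathbb EV).\tag{6}$$
Take $\theta=u/(4\kappa(\mathbb EV+u))$, for which $\theta-2\kappa\theta^2>0$, and apply Markov's inequality.

*Part (b).* By (1), $TV=\|B\xi\|^2$ for a fixed matrix $B$. Suppose first that (1) is driven by independent centered Gaussians $\xi_t$ with variances $\kappa_t=s^2+\sigma^2F(T-t)^2$. The Gaussian case of Lemma 1, with $c_1=2\theta\sqrt{\kappa_t}\,|h_t|$, again gives (6).

To pass to the actual errors, we use the linearization of [13]. For $\eta\ge0$ and a standard Gaussian vector $\zeta$,
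$$\exp(\eta\|B\xi\|^2)=\mathbb E_\zeta\exp\big(\sqrt{2\eta}\,\langle B^{\top}\zeta,\xi\rangle\big).$$
Integrating over $\xi$ first shows that, for strictly sub-Gaussian errors, the left side of (6) is at most its Gaussian value. The mean $\mathbb EV$ is the same in both cases, so (6) holds for the chosen $\theta$.

*Part (c).* Scale so that $s=1$. Then $T\,\mathbb EV=H_T-1$, and part (b) with $\kappa=1$ gives the upper bound.

For the lower bound, put $y_t=d(t)-d(0)$ and $G=\sum_{t=1}^Ty_t^2$. Summing the identity $n_t(y_t^2-y_{t-1}^2)=2y_{t-1}\xi_t+1/n_t$ gives
$$G=H_T+2\sum_ty_{t-1}\xi_t,\qquad\text{while}\qquad TV=G-\frac1T\Big(\sum_t\xi_t\Big)^2 .\tag{7}$$

Fix $x'>x$ and $\delta\in(0,1)$, and put $\gamma=(x'-1)/(2x')$. Define a law $\mathbb Q$ under which $\xi_t\in\{\pm1\}$ has conditional mean $\nu_t$, where $\nu_t$ is $\gamma y_{t-1}$ clipped to $[-\delta,\delta]$. Under $\mathbb Q$, $y_t^2$ is a submartingale and
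$$\mathbb E_{\mathbb Q}\,y_t^2\le(1+2\gamma/n_t)\,\mathbb E_{\mathbb Q}\,y_{t-1}^2+n_t^{-2}.$$
Since $1-2\gamma=1/x'$, induction gives $\mathbb E_{\mathbb Q}\,y_t^2\le2x'/n_t$.

By Doob's maximal inequality, with $\mathbb Q$-probability tending to one we have $|y_t|\le\delta$ whenever $n_t\ge\ln T$. The remaining slots contribute $O(\ln\ln T)$ to $\mathbb E_{\mathbb Q}G$. So clipping is negligible, and with errors understood in $\mathbb Q$-probability,
$$\sum_ty_{t-1}\nu_t=\gamma G+o(\ln T),\qquad \sum_t\nu_t^2=\gamma^2G+o(\ln T).$$
The martingales $\sum_ty_{t-1}(\xi_t-\nu_t)$ and $\sum_t\nu_t(\xi_t-\nu_t)$ have variance $O(\ln T)$. Also $\mathbb E_{\mathbb Q}|\sum_t\xi_t|\le\sqrt T+\sum_t\mathbb E_{\mathbb Q}|\nu_t|=O(\sqrt T)$. It follows from (7) that both $G$ and $TV$ equal $x'\ln T+o(\ln T)$.

Finally, $\ln(1+v)\le v-v^2/2+|v|^3/3$ gives
$$\ln\frac{d\mathbb Q}{d\mathbb P}=\sum_t\ln(1+\nu_t\xi_t)\le\frac{1+\delta}2\gamma^2x'\ln T+o(\ln T)=(1+\delta)\frac{(x'-1)^2}{8x'}\ln T+o(\ln T).$$
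Thus, on an event of $\mathbb Q$-probability tending to one, $V\ge x\,\mathbb EV$ and $d\mathbb Q/d\mathbb P\le T^{(1+2\delta)(x'-1)^2/(8x')}$. Hence
$$\mathbb P(V\ge x\,\mathbb EV)\ge(1-o(1))\,T^{-(1+2\delta)(x'-1)^2/(8x')}.$$
Letting $\delta\downarrow0$ and $x'\downarrow x$ completes the proof. ∎
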